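# Pairwise Knowledge-Gradient Sampling with Unknown Parameters: Consistency and an Exact Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Frazier and Chick (2016) proved that knowledge-gradient sampling of singletons and pairs, with common random numbers (CRN), is consistent when the Gaussian model is correct and its parameters are known. We prove consistency for every mean vector, for non-Gaussian outputs, and for arbitrary parameter estimates confined to a compact set. Under further conditions on the candidate decisions and the estimates, we find the exact convergence rate. The expected opportunity cost after $B$ samples is $L/B+o(1/B)$, and the explicit constant $L$ does not depend on the model that the algorithm uses, even if that model is wrong. For Gaussian outputs, no policy improves $L$ by more than a factor of two, and this factor is sharp. With equal variances and nonnegative correlations, no pairwise policy improves $L$ at all.

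*Key words:* optimization via simulation; knowledge gradient; common random numbers; model misspecification

---

We study the selection of the best of finitely many simulated systems when two systems may be run on a common random number stream. Xie et al. (2016) introduced the $\mathrm{KG}^2_\beta$ allocation rules for this problem. These knowledge-gradient (KG) rules compare the value of information (VOI) from one alternative with that from the difference of two. Their Theorem 1 shows that the rules find the best alternative in the limit. It requires a correct Gaussian model with known parameters, and it gives no rate. Their implementation, however, estimates the parameters, and it performed well in experiments where the fitted noise model was false.

Most earlier theory for KG concerns one observation at a time. Consistency was established by Frazier et al. (2009), Frazier and Powell (2011) and Bect et al. (2019). Pearce et al. (2022) proved it for a rule that can revisit random number streams. For independent sampling, Ryzhov (2016) derived limiting allocations and Li and Gao (2022) derived error bounds. Du et al. (2025) optimize the posterior convergence exponent under unknown variances, and Saad et al. (2023) adapt to unknown covariances in the fixed-confidence setting. Both use other algorithms.

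The closest work on our performance measure is that of Komiyama et al. (2021). For independently sampled Bernoulli alternatives, they show that the optimal expected opportunity cost has order $1/B$, with upper and lower constants a factor 4.8 apart. Kato (2025) also studies Bayes optimality of two-stage designs with independent sampling. We know of no earlier rate for $\mathrm{KG}^2_\beta$, even with known parameters.

Our central result is the formula
$$\lim_{B\to\infty}B\cdot\mathrm{EOC}(B)=\sum_{i<j}\omega_{ij}P_{ij}.$$
Here EOC is the expected opportunity cost, $\omega_{ij}$ is the prior density of a tie for best between $i$ and $j$, and $P_{ij}$ is the *true* variance of their paired difference. The estimated parameters do not appear, for a reason particular to pairwise sampling. When two leaders are nearly tied, the rule spends almost its whole budget on that pair. Its comparison then reduces to a paired sample mean, whatever covariance it has fitted.

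The model is given in §1 and the allocation rules in §2. §3 states the results, and §4 applies them to the implementation of Xie et al. (2016). Proofs are in the Appendix.

## 1. Sampling Model and Plug-in Inference

### 1.1. Distribution of Outputs

There are $k\ge2$ alternatives with mean vector $\theta\in\mathbb R^k$. Put $\Delta_x=\max_y\theta(y)-\theta(x)$. Let $\Xi$ be the set of singletons and pairs of alternatives. For $a\in\Xi$, let $E_a$ be the matrix with columns $e_x$, $x\in a$, and let $d_{\{x\}}=e_x$ and $d_{\{x,y\}}=e_x-e_y$ (either order may be used). Subvectors and submatrices are written $v(a)$ and $M(a,a)$.

At stage $n$ we choose $a_n\in\Xi$, spend $|a_n|$ samples, and observe $y_n$. The $m$th use of decision $a$ returns $\theta(a)+\xi_{a,m}$. The vectors $\xi_{a,m}$ are independent with mean zero, and their laws depend only on $a$. Thus it is fixed in advance whether a given pair is run with CRN. Normality is not assumed.

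Let $T_n(a)$ be the number of uses of $a$ through stage $n$, and set
$$N_n(x)=1+\sum_{a\ni x}T_n(a),\qquad S_a(m)=\sum_{l\le m}\xi_{a,l}.$$
The history through stage $n$ is $\mathcal F_n$. Probabilities for fixed $\theta$ are written $\mathbb P_\theta$.

### 1.2. Working Posterior

At time $n$ the algorithm holds an $\mathcal F_n$-measurable prior mean $m_n$, prior covariance $\Omega_n$, and symmetric sampling covariance $\Lambda_n$. If negative covariances are replaced by zero, as in Xie et al. (2016), then $\Lambda_n$ is the matrix after replacement. Write $\Lambda_{n,a}=\Lambda_n(a,a)$. The algorithm applies the Gaussian formulas to all data, using its current parameters:
$$\Sigma_n^{-1}=M_n=\Omega_n^{-1}+\sum_aT_n(a)E_a\Lambda_{n,a}^{-1}E_a^T,\qquad \mu_n=\Sigma_n\Big[\Omega_n^{-1}m_n+\sum_{t\le n}E_{a_t}\Lambda_{n,a_t}^{-1}y_t\Big].$$
Consequently,
$$\mu_n-\theta=\Sigma_n\Big[\Omega_n^{-1}(m_n-\theta)+\sum_aE_a\Lambda_{n,a}^{-1}S_a(T_n(a))\Big].\tag{1}$$

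## 2. Value of Information and Allocation Rules

We recall the rules of Xie et al. (2016). Choose an $\mathcal F_n$-measurable look-ahead size $\beta_n$ and nonempty $\mathcal F_n$-measurable sets of alternatives $A_n(a)$, with $a\subseteq A_n(a)$ for every pair $a$. With the expectation taken over a standard normal $Z$, define
$$\tilde\sigma_{n,a}=\frac{\Sigma_nd_a}{\sqrt{d_a^T\Lambda_nd_a/\beta_n+d_a^T\Sigma_nd_a}},\qquad V_n(a)=\mathbb E\max_{x\in A_n(a)}[\mu_n(x)+\tilde\sigma_{n,a}(x)Z]-\max_{x\in A_n(a)}\mu_n(x).$$
The KG factor is $\nu_n(a)=V_n(a)/(\beta_n\,\mathrm{cost}(a))$, for fixed positive costs. The rule forms a nonempty, possibly randomized, set $\Xi_n\subseteq\Xi$ of *offered* decisions, and takes
$$a_{n+1}\in\arg\max_{a\in\Xi_n}\nu_n(a).$$

Let $R_n$ be an $\mathcal F_n$-measurable set of at least two alternatives that includes all those sampled so far. Let $b_n$ and $b_n'$ be its best and second-best members under $\mu_n$, with ties broken in a fixed order. On stopping at time $n$, the algorithm selects $b_n$.

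## 3. Convergence Properties

### 3.1. Consistency

We ask only that the estimates be bounded. Bull (2011) uses a similar restriction for expected improvement.

**Assumption 1.** For some constant $c_0$, the number $\beta_n$ and the eigenvalues of $\Omega_n$ and of every $\Lambda_{n,a}$ lie in $[1/c_0,c_0]$. Also $\|m_n\|\le c_0(1+\|\theta\|+W)$, for a random variable $W\ge0$ whose law does not depend on $\theta$.

The variable $W$ lets us absorb a pilot sample into the working prior. Moment hypotheses below refer to $W$ and to all $\xi_{a,1}$.

**Condition 1.** Almost surely, every alternative belongs to some pair that is offered infinitely often.

**Theorem 1.** *Suppose Assumption 1 and Condition 1 hold. For every $\theta$, $\mathbb P_\theta$-almost surely, $\Sigma_n\to0$, $\mu_n\to\theta$, and $b_n\in\arg\max_x\theta(x)$ for all large $n$. If second moments are finite, then $\mu_n\to\theta$ in $L^2$, both for fixed $\theta$ and under any prior with finite second moment.*

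With constant parameters and Gaussian noise, this gives Theorem 1 of Xie et al. (2016). That theorem requires all $k(k+1)/2$ decisions to be offered infinitely often, whereas $\lceil k/2\rceil$ pairs suffice here.

### 3.2. Rates of Convergence

For rates we need to quantify how often pairs are offered.

**Condition 2.** There is $p>0$ such that, for all $n$:

- (a) $a\cup\{b_n\}\subseteq A_n(a)\subseteq a\cup R_n$ for every $a\in\Xi$;
- (b) each pair is offered with probability at least $p$, given $\mathcal F_n$;
- (c) the pair $\{b_n,b_n'\}$ is offered.

**Theorem 2.** *Suppose Assumption 1 and Condition 2 hold, second moments are finite, and $\theta$ has a unique maximizer. Then, $\mathbb P_\theta$-almost surely, for every $x$,*
$$\liminf_nN_n(x)/n>0,\qquad\Sigma_n(x,x)=\Theta(1/n),\qquad|\mu_n(x)-\theta(x)|=O\big(\sqrt{\log\log n/n}\big).$$

The exact rate uses one more assumption.

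**Assumption 2.** All moments are finite, and each $\xi_{a,1}$ has a nonsingular covariance matrix. The triple $(m_n,\Omega_n,\Lambda_n)$ changes only at deterministic times, of which at most $c_0n^\kappa$ occur by time $n$, where $0\le\kappa<1/3$. Moreover, one of the following holds.

- (i) There is a positive definite $\bar\Lambda$ such that $\sup_{t\ge n}\|\Lambda_t-\bar\Lambda\|\to0$ in $\mathbb P_\theta$-probability, uniformly over bounded sets of $\theta$.
- (ii) Each $\Lambda_n$ satisfies compound sphericity: it has a common variance and a common correlation $\rho_n\ge0$.

In (i), $\bar\Lambda$ need not be the true covariance. In (ii), the estimates need not converge, and the true covariance need not have the fitted form.

Let $\pi$ be any continuous density on $\mathbb R^k$ with $\pi(\theta)=O((1+\|\theta\|)^{-q})$ for every $q$. The algorithm need not know $\pi$. For a budget of $B$ samples, let $\tau$ be the last stage with $\sum_{t\le\tau}|a_t|\le B$, and put
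$$\mathrm{EOC}(B)=\int\mathbb E_\theta[\Delta_{b_\tau}]\,\pi(\theta)\,d\theta.$$
Let $H_{ij}=\{\theta:\theta(i)=\theta(j)>\theta(l)\text{ for all }l\ne i,j\}$, with Lebesgue measure in the coordinates other than $\theta(i)$. Let $P_{ij}$ be the variance of the difference of the two entries of $\xi_{\{i,j\},1}$. Define
$$\omega_{ij}=\omega_{ji}=\int_{H_{ij}}\pi,\qquad L=\sum_{i<j}\omega_{ij}P_{ij}.$$
Our main result is the following.

**Theorem 3.** *Under Assumptions 1 and 2 and Condition 2,* $\displaystyle\lim_{B\to\infty}B\cdot\mathrm{EOC}(B)=L$.

### 3.3. Comparison with Arbitrary Policies

Suppose now that streams $r=1,2,\dots$ carry independent vectors $Y_r\sim\mathcal N(\theta,\Lambda)$, where $\Lambda$ is positive definite with diagonal entries $\sigma_x^2$. If KG runs its pairs with CRN, then $P_{ij}=\sigma_i^2+\sigma_j^2-2\Lambda(i,j)$.

A *policy* adaptively reveals $B$ entries $Y_r(x)$, one at a time, and then selects an alternative. It may know $\pi$, $\Lambda$ and $B$, and it may return to old streams. It has *width* $g$ if it reveals at most $g$ entries of each stream. Width 1 is independent sampling.

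**Theorem 4.** *For any sequence of policies, let $\ell=\liminf_BB\cdot\mathrm{EOC}(B)$.*

- *(a) Always $\ell\ge L/2$. No larger universal constant can replace $1/2$.*
- *(b) If $\Lambda$ has equal variances and nonnegative correlations, then $\ell\ge L$ for policies of width 2. If the correlations are also equal, then $\ell\ge L$ for policies of any width.*
- *(c) For policies of width 1, $\ell\ge\frac12\sum_{i<j}\omega_{ij}(\sigma_i+\sigma_j)^2$.*

## 4. Consequences for Implementation

In §6.3 of Xie et al. (2016), $R_n$ is the set of sampled alternatives, and $A_n(a)$ adds to $a$ the best other member of $R_n$. The accelerated rule offers the leading pair and a random pair, along with other decisions. Condition 2 therefore holds when the random pair is uniform, whatever local search is used. It also holds for the idealized rule, which offers all of $\Xi$, with these sets $A_n(a)$ or with $A_n(a)=R_n=\{1,\dots,k\}$.

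Their estimator fits a Gaussian kernel and compound sphericity by maximum likelihood. Restrict the fit to a compact box with positive variances and scale parameters and with $0\le\rho\le\bar\rho<1$. Take the working prior to be the posterior after their pilot stage, and let $W$ be the sum of the norms of the noise vectors on the pilot streams. Then Assumption 1 holds, so Theorems 1 and 2 apply under any refitting schedule. If the noise satisfies Assumption 2 and the fits occur, for example, at times $1^4,2^4,3^4,\dots$, then Theorem 3 applies too.

Now let the noise be Gaussian with common variance $\sigma^2$ and correlations $\rho_{ij}\ge0$. This implementation attains
$$L=2\sigma^2\sum_{i<j}\omega_{ij}(1-\rho_{ij}).$$
That is optimal among pairwise policies even when compound sphericity is false. Every policy with independent sampling has $\ell\ge2\sigma^2\sum_{i<j}\omega_{ij}$, even if it knows all parameters. This is an asymptotic counterpart of the experiment in §7.1 of Xie et al. (2016), where pairwise sampling with a misspecified model outperformed independent sampling with known parameters.

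## 5. Conclusions

Pairwise KG sampling remains consistent when its parameters are estimated and its Gaussian model is wrong. Under the conditions of Theorem 3, estimation, misspecification and approximate maximization of the VOI have no first-order effect on the expected opportunity cost. The results hold for fixed $k$ as the budget grows, and do not describe budgets smaller than $k$. We have not treated unconstrained likelihood estimates, or the exact rate when parameters are refitted at every stage.

## Appendix. Mathematical Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $k$, $c_0$, $p$, the costs, the noise laws, the law of $W$, and quantities declared fixed. They do not otherwise depend on time or on $\theta$. Assumption 1 is always in force.

### A.1. Preliminary Results and Consistency

**Lemma 1.** *Let $D_n=\operatorname{diag}(N_n)$. Then*
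$$cD_n^{-1}\preceq\Sigma_n\preceq CD_n^{-1},\qquad|\Sigma_n(x,y)|\le\frac C{\max\{N_n(x),N_n(y)\}},\tag{2}$$
$$|\mu_n(x)-\theta(x)|\le C\,\frac{1+\|\theta\|+W}{N_n(x)}+C\sum_a\frac{\|S_a(T_n(a))\|}{\max\{N_n(x),T_n(a)\}}.\tag{3}$$

*Proof.* Since $I+\sum_aT_n(a)E_aE_a^T=D_n$, we have $cD_n\preceq M_n\preceq CD_n$. The matrix $D_n^{-1}M_n$ has entries bounded by $C$ and determinant at least $c^k$. By Cramer's rule, its inverse $\Sigma_nD_n$ has bounded entries. Symmetry gives (2). Inserting (2) in (1), and using $N_n(y)\ge T_n(a)$ for $y\in a$, gives (3). □

Write $s_n(a;x,y)=|\tilde\sigma_{n,a}(x)-\tilde\sigma_{n,a}(y)|$. The denominator of $\tilde\sigma_{n,a}$ lies in $[c,C]$, so (2) yields
$$s_n(a;x,y)\le\frac C{1+T_n(a)},\qquad c\le s_n(\{x,y\};x,y)\min\{N_n(x),N_n(y)\}\le C.\tag{4}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $f(-z)=\varphi(z)-z\Phi(-z)$. For $g,s\ge0$ put $\psi(g,s)=\mathbb E(sZ-g)^+$. This equals $sf(-g/s)>0$ when $s>0$. It decreases in $g$ and increases in $s$.

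**Lemma 2.**

- *(a) If $b$ maximizes $\mu_n$ on $A_n(a)$, then $V_n(a)$ lies between $\max_{x\in A_n(a)}\psi(\mu_n(b)-\mu_n(x),s_n(a;x,b))$ and $k$ times that quantity.*
- *(b) For $z\ge0$, we have $-C(1+z^2)\le\log f(-z)\le-z^2/2$. For $s>0$ and $0<\lambda\le1$,*
$$\psi(g,\lambda s)\le\lambda\exp\{-(\lambda^{-2}-1)g^2/(2s^2)\}\,\psi(g,s).$$
- *(c) Suppose $s'>0$, $C\ge1$ and $\psi(g',s')\le C\psi(g,s)$. If $g'\le g$, then $s'\le Cs$. If $g'>g$, then $s'g\le Csg'$.*

*Proof.* For (a), subtract the term for $b$ inside the maximum defining $V_n(a)$. Then $V_n(a)$ is the expected maximum of nonnegative variables whose means are the stated values of $\psi$.

Part (b) follows from $f(-z)/\varphi(z)=\int_0^\infty te^{-zt-t^2/2}dt$, which decreases in $z$ and lies in $[ce^{-z},1]$.

For (c), we have $s>0$, and (b) gives $\psi(g',s')\le\psi(g,Cs)$. If the conclusion failed, then $s'>Cs$ and $g'/s'\le g/(Cs)$. These imply $\psi(g',s')>\psi(g,Cs)$. □

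The next proof follows the outline of Frazier et al. (2009) and Xie et al. (2016). Lemma 1 replaces their use of martingale convergence, which is unavailable when the parameters change.

**Proof of Theorem 1.** Fix a path on which Condition 1 holds and $S_a(m)/m\to0$ for every $a$. By (3), $\mu_n$ is bounded. Since $\Xi$ is finite, $T_n(a_{n+1})\to\infty$. Hence $\nu_n(a_{n+1})\to0$, by (4) and Lemma 2(a).

Suppose $N_n(x)$ is bounded, and let $a=\{x,y\}$ be offered infinitely often. By (4), $s_n(a;x,y)$ is bounded away from zero. For any $b$, either $s_n(a;x,b)$ or $s_n(a;y,b)$ is at least half as large. Lemma 2(a) and the boundedness of $\mu_n$ then give $\inf_n\nu_n(a)>0$. This contradicts $\nu_n(a_{n+1})\to0$.

Thus every $N_n(x)\to\infty$, and $R_n$ eventually contains all alternatives. The almost sure claims follow from (2) and (3), because $\sup_m\|S_a(m)\|/\max\{N,m\}\to0$ as $N\to\infty$.

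Finally, $\|\mu_n-\theta\|\le C(1+\|\theta\|+W+\sum_a\sup_m\|S_a(m)\|/m)$. When second moments are finite, this bound is in $L^2$ by Doob's inequality for the reverse martingales $S_a(m)/m$. Dominated convergence gives the $L^2$ claims. □

### A.2. Comparing KG Factors

From now on Condition 2 holds. The idea of extracting sample sizes from comparisons of KG factors is taken from Ryzhov (2016).

Put $G_t(z)=|\mu_t(z)-\mu_t(b_t)|$. If $T_t(a_{t+1})\ge1$, then $b_t\in A_t(a_{t+1})\subseteq R_t$. In that case let $x_t\in A_t(a_{t+1})$ maximize $\psi(G_t(x),s_t(a_{t+1};x,b_t))$, and write
$$\Gamma_t=G_t(x_t),\qquad s_t^*=s_t(a_{t+1};x_t,b_t).$$
For $z\ne b_t$, either $b_t$ or $z$ maximizes $\mu_t$ on $A_t(\{b_t,z\})$. So whenever $\nu_t(a_{t+1})\ge\nu_t(\{b_t,z\})$, Lemma 2(a) gives
$$0<\psi\big(G_t(z),s_t(\{b_t,z\};b_t,z)\big)\le C\psi(\Gamma_t,s_t^*).\tag{5}$$
In particular $x_t\ne b_t$, and so $\Gamma_t\ge G_t(b_t')$.

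Call a time $t\in[n/2,n)$ *$n$-regular* if both of the following hold:

- The pair with the largest KG factor, with ties broken in a fixed order, is offered at time $t$.
- $T_t(a_{t+1})\ge pn/(16|\Xi|)$.

**Lemma 3.** *For large $n$, there are at least $pn/8$ $n$-regular times, with probability at least $1-e^{-cn}$. At each such time,*
$$N_t(b_t),\ N_t(b_t'),\ N_t(x_t)\ge cn,\qquad s_t^*\ge c/n.$$
*If also $\Gamma_t>0$, then for every $z$,*
$$\frac1{N_t(z)}\le\frac Cn\Big(1+\frac{G_t(z)}{\Gamma_t}\Big).\tag{6}$$

*Proof.* The best pair is $\mathcal F_t$-measurable. By Condition 2(b) and Azuma's inequality, it is offered at least $pn/4$ times in $[n/2,n)$ with the stated probability. The requirement on $T_t(a_{t+1})$ fails at most $pn/16+|\Xi|$ times.

At a regular time, (5) holds for all $z\ne b_t$, and $s_t^*\le C/n$. By (4) and Lemma 2(c), $\min\{N_t(z),N_t(b_t)\}$ is at least $cn$ if $G_t(z)\le\Gamma_t$, and at least $cn\Gamma_t/G_t(z)$ otherwise. This gives all the bounds on counts. Taking $z=x_t$ in (5), Lemma 2(c) and (4) also give $s_t^*\ge c/n$. □

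**Proof of Theorem 2.** Condition 2(b) implies Condition 1, by the conditional Borel–Cantelli lemma. Hence $\mu_t\to\theta$. Since the maximizer is unique, $G_t(z)/G_t(b_t')$ is eventually bounded. By Lemma 3 and Borel–Cantelli, an $n$-regular time exists for all large $n$. Then (6) gives $\liminf N_n(z)/n>0$. The other claims follow from (2), (3) and the law of the iterated logarithm. □

### A.3. Accuracy Uniformly in the Means

In A.3 and A.4, Assumption 2 also holds. Define
$$W_n=1+\|\theta\|+W+\max_{a,\,1\le m\le n}\|S_a(m)\|/\sqrt m.$$
The variables $S_a(m)/\sqrt m$ are bounded in every $L^r$. Together with (3), this gives, for each fixed $r\ge2$ and all $t\le n$,
$$\big\|W_n-\|\theta\|\big\|_{L^r}\le Cn^{1/r},\qquad|\mu_t(x)-\theta(x)|\le CW_n/\sqrt{N_t(x)}.\tag{7}$$

Bound (6) is weak when $\Gamma_t$ is very small. The next lemma limits how often this happens. Its proof is a discrete version of the Tanaka argument for local time.

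**Lemma 4.** *Fix $x\ne y$, $\eta>0$ and $q\ge2$. For $K\ge1$, let $J$ count the times $t<n$ at which*
$$\min\{N_t(x),N_t(y)\}\ge\eta n,\qquad s_t(a_{t+1};x,y)\ge\eta/n,\qquad|\mu_t(x)-\mu_t(y)|\le K/n.$$
*Then $\|J\|_{L^q}\le CKn^{(1+\kappa)/2}\|W_n\|_{L^q}$.*

*Proof.* Remove the times $t<n$ for which a refit is scheduled at $t+1$. There are at most $c_0n^\kappa$ of them. The other times form at most $Cn^\kappa$ deterministic intervals, which we call epochs. Let $\mathcal T$ consist of the times in these epochs with $\min\{N_t(x),N_t(y)\}\ge\eta n$. The event $\{t\in\mathcal T\}$ is in $\mathcal F_t$, and $\mathcal T$ meets each epoch in an interval.

Set $X_t=n(\mu_t(x)-\mu_t(y))$. For $t\in\mathcal T$ and $a=a_{t+1}$, the Gaussian updating identity gives $X_{t+1}-X_t=U_t+r_t$, where
$$U_t=w_t^T(y_{t+1}-\theta(a)),\qquad r_t=w_t^T(\theta(a)-\mu_t(a)),$$
$$w_t=n[\Lambda_{t,a}+\Sigma_t(a,a)]^{-1}E_a^T\Sigma_t(e_x-e_y).$$
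By (2), $\|w_t\|\le C$. At times in $\mathcal T$ counted by $J$, the lower bound on $s_t$ also gives $\|w_t\|\ge c$. By (7),
$$\sum_{t\in\mathcal T}|r_t|\le CW_n\sum_{t<n}(1+T_t(a_{t+1}))^{-1/2}\le CW_n\sqrt n.$$

The function $F(u)=\sqrt{K^2+u^2}$ is convex and 1-Lipschitz, and $F''\ge c/K$ on $[-2K,2K]$. Therefore
$$F(X_{t+1})-F(X_t)\ge F'(X_t)U_t+\frac cK\min(U_t^2,1)\mathbf 1\{|X_t|\le K\}-|r_t|.$$
Sum over $\mathcal T$, telescope within each epoch, and use the Lipschitz property again. This gives
$$\frac cK\sum_{t\in\mathcal T\text{ counted}}\min(U_t^2,1)\le\sum_{\text{epochs }e}\Big|\sum_{t\in e\cap\mathcal T}U_t\Big|+\Big|\sum_{t\in\mathcal T}F'(X_t)U_t\Big|+2\sum_{t\in\mathcal T}|r_t|.\tag{8}$$

Let $\mathcal G_t$ be generated by $\mathcal F_t$, $\Xi_t$ and $a_{t+1}$. The variables $U_t\mathbf 1\{t\in\mathcal T\}$ have conditional mean zero given $\mathcal G_t$ and are bounded in $L^q$. By Burkholder's inequality, a sum of $m$ such martingale differences has $L^q$ norm at most $C\sqrt m$. The square roots of the epoch lengths sum to at most $Cn^{(1+\kappa)/2}$. So the right side of (8) has $L^q$ norm at most $Cn^{(1+\kappa)/2}\|W_n\|_{L^q}$.

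The map $w\mapsto\mathbb E\min((w^T\xi_{a,1})^2,1)$ is continuous and is positive for $w\ne0$. Hence each term of the sum on the left of (8) has conditional mean at least $c$. That sum differs from the sum of its conditional means by a martingale with $L^q$ norm at most $C\sqrt n$. Adding back the removed times proves the lemma. □

Fix $\gamma\in(1/3,(1-\kappa)/2)$, and put $\epsilon=((1-\kappa)/2-\gamma)/5$ and $h_n=n^{-\gamma}$. Let $\mathcal E_n$ be the event that an $n$-regular time exists and that, for all $x$,
$$\max\big\{1/N_n(x),\ |\mu_n(x)-\theta(x)|^2\big\}\le h_n(\Delta_x+h_n).\tag{9}$$

**Lemma 5.** *For every $q$, we have $\mathbb P_\theta(\mathcal E_n^c)=O(n^{-q})$, uniformly over $\|\theta\|\le n^\epsilon$.*

*Proof.* Let $K=n^{\gamma+3\epsilon}\le\sqrt n$. By Lemma 3, a regular time with $\Gamma_t\le K/n$ is counted in Lemma 4 for the pair $x_t,b_t$ and a fixed $\eta$. By Lemma 4 and (7), the number of such times is $O(n^{1-\epsilon})$ in every $L^r$.

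Now apply Markov's inequality, Lemma 3 and (7). Outside an event of probability $O(n^{-q})$, we have $W_n\le2n^\epsilon$, and some regular time $t$ has $\Gamma_t>K/n$. At that time, (6) gives
$$1/N_t(z)\le C(1/n+G_t(z)/K)\quad\text{for all }z.\tag{10}$$

Put $\varrho=n^{2\epsilon}/K=n^{-\epsilon}h_n$. By (7) and (10),
$$|\mu_t(z)-\theta(z)|\le C\sqrt{\varrho^2+\varrho G_t(z)}\le G_t(z)/2+C\varrho.\tag{11}$$
Applying (11) to $z$ and to $b_t$ gives $G_t(z)\le2|\theta(z)-\theta(b_t)|+C\varrho\le Cn^\epsilon$. Then (10) shows that $N_t(z)>1$ for large $n$. So $R_t$ contains every alternative.

For a true maximizer $x^*$, (11) now gives
$$\Delta_{b_t}+G_t(x^*)=[\theta(x^*)-\mu_t(x^*)]+[\mu_t(b_t)-\theta(b_t)]\le G_t(x^*)/2+C\varrho.$$
Hence $\Delta_{b_t}\le C\varrho$, and $G_t(z)\le2\Delta_z+C\varrho$. Since $N_n\ge N_t$, (10) yields $W_n^2/N_n(z)\le C\varrho(\Delta_z+\varrho)$. As $W_n\ge1$ and $\varrho=o(h_n)$, (9) follows from (7) for large $n$. □

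### A.4. Near Ties and the Exact Rate

**Lemma 6.** *Fix $\theta^\circ\in H_{ij}$, let $a^\circ=\{i,j\}$, and let $\theta_B\to\theta^\circ$. Under $\mathbb P_{\theta_B}$, we have $B-T_B(a^\circ)=o_P(B)$.*

*Proof.* By Lemma 5 we may assume that $\mathcal E_n$ holds for all $\sqrt B/2\le n\le B$. Uniformly over this range, $\mu_n\to\theta^\circ$ and $\min_xN_n(x)\to\infty$. Thus $\Sigma_n\to0$, and $\{b_n,b_n'\}=a^\circ$ for large $B$.

Below, $n$ ranges over $[\sqrt B,B]$, and error terms are uniform in $n$. An $n$-regular time exists, so $N_n(i),N_n(j)\ge cn$ by Lemma 3. By (2), columns $i$ and $j$ of $\Sigma_n$ are $O(1/n)$. Define
$$d=e_i-e_j,\qquad u_n=\Sigma_nd,\qquad\mathcal I_n(a)=|d_a^Tu_n|\big/\sqrt{d_a^T\Lambda_nd_a}.$$

*Step 1: for each fixed $\lambda\in(0,1)$, all but $o_P(B)$ times $n<B$ satisfy*
$$\mathcal I_n(a_{n+1})\ge\lambda\,\mathcal I_n(a^\circ).\tag{12}$$

Fix $\eta>0$. Discard the times with $T_n(a_{n+1})<\eta B$, of which there are at most $|\Xi|(\eta B+1)$. The remaining times have $n\ge\eta B$. Put $g=G_n(b_n')$ and $s^\circ=s_n(a^\circ;i,j)$. By (4), $c/B\le s^\circ\le C/B$ and $s_n^*\le C/B$. Since $a^\circ$ is offered, (5) gives
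$$\psi(g,s^\circ)\le C\psi(\Gamma_n,s_n^*).\tag{13}$$

We have $g=o(1)$, so by Lemma 2(b) the logarithm of the left side is at least $-o(B^2)$. If $x_n\notin a^\circ$, then $\Gamma_n\ge c$, and the logarithm of the right side is at most $-cB^2$. Hence $x_n=b_n'$ for large $B$. It follows that $\Gamma_n=g$ and, by Lemma 2(c), that $s_n^*=s_n(a_{n+1};i,j)\ge c/B$.

Since $\Sigma_n\to0$, we have $s_n^*/s^\circ=(1+o(1))\,\mathcal I_n(a_{n+1})/\mathcal I_n(a^\circ)$. If (12) fails, then $s_n^*\le\frac{1+\lambda}2s^\circ$. Lemma 2(b) and (13) then force $g\le K/B$ for a constant $K$. By Lemma 4 and (7), there are only $o_P(B)$ such times. Letting $\eta\downarrow0$ completes this step.

*Step 2: the conclusion under Assumption 2(i).* We use the duality familiar from $c$-optimal design (Elfving 1952). We may assume $\|\Lambda_n-\bar\Lambda\|=o(1)$. Put
$$J_a=E_a\bar\Lambda(a,a)^{-1}E_a^T,\quad\bar M_n=I+\sum_aT_n(a)J_a,\quad\bar u_n=\bar M_n^{-1}d,\quad Q_n=d^T\bar u_n,\quad\bar P=d^T\bar\Lambda d.$$
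The bounds (2) also apply to $\bar M_n^{-1}$, so $\bar u_n=O(1/n)$ and $Q_n\ge c/n$. Entries in row $y$ of $\bar M_n-M_n$ are $o(N_n(y))$. Hence, by (2),
$$u_n-\bar u_n=\Sigma_n(\bar M_n-M_n)\bar u_n=o(1/n).$$

Cauchy–Schwarz gives $J_a\succeq d_ad_a^T/(d_a^T\bar\Lambda d_a)$. So at a time satisfying (12), with $a=a_{n+1}$, the Sherman–Morrison formula yields
$$Q_n-Q_{n+1}\ge\frac{(d_a^T\bar u_n)^2}{d_a^T\bar\Lambda d_a+d_a^T\bar M_n^{-1}d_a}\ge(\lambda^2-o(1))\frac{Q_n^2}{\bar P}.$$
Thus $\bar P/Q_n$ increases by at least $\lambda^2-o(1)$ at these times, and it never decreases. Therefore $\bar P/Q_B\ge\lambda^2B-o_P(B)$.

Let $v=\bar\Lambda d$. In the inner product defined by $\bar\Lambda$, the number $v^TJ_av$ is the squared length of the projection of $d$ on the range of $E_a$. It equals $\bar P$ for $a=a^\circ$, and is at most $(1-c)\bar P$ for every other $a\in\Xi$. Since $\bar P^2=(d^Tv)^2\le Q_B\,v^T\bar M_Bv$, we get
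$$\lambda^2B-o_P(B)\le\bar P/Q_B\le C+B-c\,[B-T_B(a^\circ)].$$
Here $c$ does not depend on $\lambda$. Let $\lambda\uparrow1$.

*Step 3: the conclusion under Assumption 2(ii).* Write $\sigma^2$ and $\rho$ for the working variance and correlation at time $n$. Assumption 1 gives $1-\rho\ge c$. For any vector $w$,
$$\sigma^2(1-\rho^2)(M_nw)(x)=(1-\rho^2)T_n(\{x\})w(x)+\sum_{y\ne x}T_n(\{x,y\})[w(x)-\rho w(y)]+O(\|w\|).\tag{14}$$

Suppose $w=O(1/n)$ and $M_nw$ vanishes outside a nonempty set $D$. For $x\notin D$, (14) and $N_n(x)\to\infty$ give $w(x)=\rho\sum_yp_{xy}w(y)+o(1/n)$, with $p_{xy}\ge0$ and $\sum_yp_{xy}\le1$. Apply this at the largest and smallest entries outside $D$, and use $1-\rho\ge c$. We obtain the maximum principle
$$\rho\min\{0,\min_Dw\}-o(1/n)\le w(x)\le\rho\max\{0,\max_Dw\}+o(1/n),\qquad x\notin D.\tag{15}$$

Taking $w=\Sigma_ne_i$ and $D=\{i\}$ gives $\Sigma_n(i,j)\le\rho\Sigma_n(i,i)+o(1/n)$. The same holds with $i$ and $j$ exchanged. So $\alpha=u_n(i)$ and $\alpha'=-u_n(j)$ both lie in $[c/n,C/n]$. Taking $w=u_n$ and $D=a^\circ$ then gives
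$$-\rho\alpha'-o(1/n)\le u_n(l)\le\rho\alpha+o(1/n),\qquad l\notin a^\circ.$$
This has two consequences.

- Every pair $a\ne a^\circ$ has $|d_a^Tu_n|\le\alpha+\alpha'-(1-\rho)\min(\alpha,\alpha')+o(1/n)$. All pairs have the same denominator in $\mathcal I_n$, so $\mathcal I_n(a)\le(1-c)\mathcal I_n(a^\circ)$.
- Every $l\notin a^\circ$ has $\mathcal I_n(\{l\})/\mathcal I_n(a^\circ)\le\rho\sqrt{2(1-\rho)}+o(1)<0.6$.

Fix $\lambda\ge0.95$ so close to 1 that (12) excludes these decisions. Let $T'$ count their uses through stage $B$. By Step 1, $T'=o_P(B)$.

It remains to treat $\{i\}$ and $\{j\}$. If $a_{n+1}=\{i\}$ and (12) holds, then $\lambda(\alpha+\alpha')\le\sqrt2\,\alpha$, so $\alpha'\le\alpha/2$. Add equations (14) for $x=i$ and $x=j$, with $w=u_n$. Since $M_nu_n=d$, this gives
$$(1-\rho^2)[T_n(\{i\})\alpha-T_n(\{j\})\alpha']=-(1-\rho)T_n(a^\circ)(\alpha-\alpha')+O((1+T')/n).$$
Hence $T_n(\{i\})\le\frac12T_n(\{j\})+C(1+T')$ at every such time.

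Consider the last such time, if there is one. All later uses of $\{i\}$ violate (12). If there is none, all uses after time $\sqrt B$ violate (12). In either case $T_B(\{i\})\le\frac12T_B(\{j\})+o_P(B)$. The symmetric inequality also holds, so both counts are $o_P(B)$. □

The next proof divides the prior into two-way and three-way near ties, as in Komiyama et al. (2021). Weights like $\omega_{ij}$ go back to Lai (1987).

**Proof of Theorem 3.** Let $h=(B/8)^{-\gamma}$ and $\mathcal E=\bigcap_{B/8\le n\le B}\mathcal E_n$. Note that $(B-1)/2\le\tau\le B$.

*Negligible regions.* The loss is at most $2\|\theta\|$. By the decay of $\pi$ and Lemma 5, restricting to $\|\theta\|\le(B/8)^\epsilon$ and to $\mathcal E$ changes $\mathrm{EOC}(B)$ by $o(1/B)$.

Under these restrictions, for large $B$ and $B/8\le n\le B$, (9) shows that every alternative has been sampled and that
$$|\mu_n(x)-\theta(x)|\le\sqrt{h(\Delta_x+h)}\le\Delta_x/4+5h/4.\tag{16}$$
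Comparing $b_\tau$ with a true maximizer gives $\Delta_{b_\tau}\le3h$. The prior probability that three alternatives have $\Delta_x\le10h$ is $O(h^2)$. That region contributes $O(h^3)=o(1/B)$, because $\gamma>1/3$.

What remains is the region with a best alternative $i$, a second best $j$ with $0<\Delta_j\le3h$, and all other gaps above $10h$. There (16) gives $\{b_n,b_n'\}=\{i,j\}$ for $B/8\le n\le B$. Write $\theta=\theta^\circ+ue_i/\sqrt B$, with $\theta^\circ\in H_{ij}$ and $u>0$. Let $\chi_B$ be the indicator of this region, including the bound on $\|\theta\|$. Then
$$B\cdot\mathrm{EOC}(B)=\sum_{i\ne j}\int_{H_{ij}}\int_0^\infty u\,\mathbb P_\theta(b_\tau=j,\ \mathcal E)\,\chi_B\,\pi(\theta)\,du\,d\theta^\circ+o(1).\tag{17}$$

*Domination.* On $\mathcal E$ there is a $\lceil B/4\rceil$-regular time, so $N_\tau(i),N_\tau(j)\ge cB$. By (3), selecting $j$ requires
$$\frac u{\sqrt B}\le\frac CB\Big(1+\|\theta\|+W+\sum_a\max_{m\le B}\|S_a(m)\|\Big).$$
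The expression in parentheses has $L^3$ norm $O(\sqrt B)$, by Doob's inequality. So the probability in (17) is at most $Cu^{-3}$. The integrand is therefore bounded by the integrable function $C\min(u,u^{-2})(1+\|\theta^\circ\|)^{-k}$.

*Pointwise limit.* Fix $\theta^\circ$ and $u$. Then $\chi_B=1$ for large $B$, and $\mathbb P_\theta(\mathcal E)\to1$. Put $a^\circ=\{i,j\}$ and $T=T_\tau(a^\circ)$. By Lemma 6, every other $T_\tau(a)$ is $o_P(B)$, and so $T=B/2+o_P(B)$.

Rows $i$ and $j$ of $\Sigma_\tau$ are $O_P(1/B)$ by (2). The $(a^\circ,a^\circ)$ block of the identity $\Sigma_\tau M_\tau=I$ therefore gives
$$T\,\Sigma_\tau(a^\circ,a^\circ)\Lambda_{\tau,a^\circ}^{-1}=I+o_P(1).$$
By Kolmogorov's maximal inequality, $S_{a^\circ}(T)=O_P(\sqrt B)$, and $S_a(T_\tau(a))=o_P(\sqrt B)$ for $a\ne a^\circ$. Hence (1) becomes
$$\mu_\tau(a^\circ)-\theta(a^\circ)=S_{a^\circ}(T)/T+o_P(B^{-1/2}).$$

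The same maximal inequality lets us replace $T$ by $\lfloor B/2\rfloor$. By the central limit theorem, $\sqrt B(\mu_\tau(i)-\mu_\tau(j))$ converges in law to $\mathcal N(u,2P_{ij})$. So the probability in (17) tends to $\Phi(-u/\sqrt{2P_{ij}})$.

Finally, for $v>0$,
$$\int_0^\infty u\,\Phi(-u/\sqrt v)\,du=v/4.\tag{18}$$
By dominated convergence, (17) tends to $\sum_{i\ne j}\omega_{ij}P_{ij}/2=L$. □

### A.5. Lower Bounds

For $\zeta\in\mathbb R^k$ and any set $a$ of alternatives, let $\iota(a)=\zeta(a)^T\Lambda(a,a)^{-1}\zeta(a)$, with $\iota(\emptyset)=0$. The next lemma rests on adaptive composition of Gaussian experiments, a principle also used in differential privacy (Smith and Thakurta 2022). We include a proof.

**Lemma 7.** *Suppose $\iota(a)\le|a|/v$ whenever $|a|\le g$. For $u>0$, let $\mathbb P_\pm$ be the laws of the history of a width-$g$ policy under $\theta^\circ\pm u\zeta/\sqrt B$. Then every event $D$ satisfies $\mathbb P_+(D^c)+\mathbb P_-(D)\ge2\Phi(-u/\sqrt v)$.*

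*Proof.* Suppose observation $t$ reveals entry $x$ of a stream whose entries in $a$ are already known. Its two conditional laws are normal with the same variance. By the Schur complement formula, their means differ by $\delta_t$ standard deviations, where
$$\delta_t^2=(4u^2/B)[\iota(a\cup\{x\})-\iota(a)].$$
Telescoping within each stream gives $\sum_t\delta_t^2\le\delta^2$, where $\delta=2u/\sqrt v$.

Under $\mathbb P_+$, the likelihood ratio is $\mathcal L=\exp\sum_t(\delta_tZ_t-\delta_t^2/2)$, where $\delta_t$ is predictable and $Z_t$ is conditionally standard normal. Append one more factor of this form, with an independent normal variable, so that the squares sum to exactly $\delta^2$. Call the product $\mathcal L'$.

For each real $s$, the partial products of $\exp(\mathrm is\delta_tZ_t+s^2\delta_t^2/2)$ form a bounded martingale. Hence $\log\mathcal L'\sim\mathcal N(-\delta^2/2,\delta^2)$. The appended factor has conditional mean one, so Jensen's inequality gives
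$$\mathbb P_+(D^c)+\mathbb P_-(D)\ge\mathbb E_+\min(1,\mathcal L)\ge\mathbb E_+\min(1,\mathcal L')=2\Phi(-\delta/2).\qquad\square$$

**Proof of Theorem 4.** Suppose that for each $i<j$ we have a vector $\zeta$ with $\zeta(i)-\zeta(j)=1$ that satisfies the hypothesis of Lemma 7 with $v=v_{ij}$. Fix compact sets $K_{ij}\subset H_{ij}$ and $U>0$. Consider the points $\theta^\circ+\delta\zeta$ with $\theta^\circ\in K_{ij}$ and $|\delta|\le U/\sqrt B$. This parametrization has Jacobian of absolute value one.

For large $B$, alternatives $i$ and $j$ are strictly better than all others at these points. So the regions for different pairs are disjoint, and any wrong selection loses at least $|\delta|$. Pair $\delta=u/\sqrt B$ with $-\delta$, and apply Lemma 7 to the event that $i$ is selected. By continuity of $\pi$,
$$\ell\ge\sum_{i<j}\int_{K_{ij}}\pi(\theta^\circ)\,d\theta^\circ\int_0^U2u\,\Phi(-u/\sqrt{v_{ij}})\,du.$$
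Enlarging $K_{ij}$ and $U$, and using (18), gives $\ell\ge\frac12\sum_{i<j}\omega_{ij}v_{ij}$. It remains to choose $\zeta$.

(a) Take $\zeta=\Lambda(e_i-e_j)/P_{ij}$. Then $\iota(a)\le\zeta^T\Lambda^{-1}\zeta=1/P_{ij}$ for every $a$, so $v_{ij}=P_{ij}$ is admissible.

For sharpness, let $k=2$, let $\Lambda$ be diagonal, and let $\omega_{12}>0$. Sample in the ratio $\sigma_1:\sigma_2$ and select the larger sample mean. The estimated difference is normal with variance $((\sigma_1+\sigma_2)^2+o(1))/B$. By (18) and dominated convergence, $\ell=\omega_{12}(\sigma_1+\sigma_2)^2/2$. Since $L=\omega_{12}(\sigma_1^2+\sigma_2^2)$, we have $\ell/L\to1/2$ as $\sigma_2/\sigma_1\to0$.

(b) With common variance $\sigma^2$, the vector in (a) has $\zeta(i)=1/2$ and $\zeta(j)=-1/2$. Truncate its other entries to $[-1/2,1/2]$. For a pair $\{x,y\}$ with correlation $\rho\ge0$,
$$\sigma^2(1-\rho^2)\,\iota(\{x,y\})=\rho[\zeta(x)-\zeta(y)]^2+(1-\rho)[\zeta(x)^2+\zeta(y)^2].$$
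Truncation does not increase this expression, so pairs still have $\iota\le1/P_{ij}$. Singletons have $\iota\le1/(4\sigma^2)\le1/(2P_{ij})$. Thus $v_{ij}=2P_{ij}$ is admissible for width 2.

If all correlations are equal, the vector in (a) is $(e_i-e_j)/2$ and needs no truncation. Then $\iota(a)\le1/P_{ij}$ for sets of every size, and $v_{ij}=2P_{ij}$ is admissible for any width.

(c) Take $\zeta=(\sigma_ie_i-\sigma_je_j)/(\sigma_i+\sigma_j)$ and $v_{ij}=(\sigma_i+\sigma_j)^2$. □
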